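# Error Projection and Generalized Linear Regression by Elimination

Claude

*Autonomous unpublished manuscript*

Rockafellar, Uryasev, and Zabarankin showed that a nondegenerate measure of error on $\mathcal L^2$ projects to a measure of deviation, and that linear regression then splits into minimizing the deviation and matching a statistic. We derive these results from one elementary lemma on lines in the plane. The lemma yields attainment of the minimum, lower semicontinuity of the deviation, and its dual formula at once. The argument uses no sequences or compactness, allows infinite values, and needs nondegeneracy only for the bound in which it appears. The theorems on mixed deviations and on existence of regression coefficients follow by repeating the lemma. For finite error measures, one appeal to weak compactness then gives the optimality conditions.

*Key words*: linear regression; error measures; deviation measures; Fourier–Motzkin elimination

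**1. Introduction.** In generalized linear regression, a random variable $Y$ is approximated by $c_0+c_1X_1+\cdots+c_nX_n$ so as to make a chosen measure of error $\mathcal E$ of the residual as small as possible. Least squares is one instance, and the quantile regression of Koenker and Bassett [4] is another. The main result of Rockafellar et al. [10] is that all such problems have the same structure. Minimizing $\mathcal E(X-C)$ over constants $C$ produces a measure of deviation $\mathcal D(X)$ and a statistic $\mathcal S(X)$ (their Theorem 2.1). The regression slopes minimize $\mathcal D$, and $\mathcal S$ then supplies the intercept (their Theorem 3.2).

The second statement is a short step from the first. The work lies in showing that minimization over a noncompact set is attained and preserves lower semicontinuity. In [10] this is done by bounding the minimizers through a nondegeneracy assumption and extracting convergent subsequences. A second such argument treats mixtures of deviations. Existence of regression coefficients is drawn from the recession theory of Rockafellar [5], and their characterization from the subgradient calculus of Rockafellar et al. [9].

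Rockafellar and Uryasev [7] extended the theory to convex errors under a limiting condition in place of nondegeneracy. Rockafellar and Royset [6] removed that condition by rescaling a supposedly unbounded sequence of constants to reach a contradiction. Theirs is the most economical earlier argument known to us. Grechuk et al. [3] have since relaxed the axioms further.

Our aim is to replace these limiting arguments by one observation. The function $C\mapsto\mathcal E(X-C)$ is the upper envelope of a convex family of lines, some rising and some falling. *Such an envelope attains its minimum, and the minimum is the supremum of the heights of the horizontal lines in the family.* Those heights are continuous linear functions of $X$, so sublinearity and lower semicontinuity of $\mathcal D$ need no separate proof.

The computation behind this observation is classical. It is a step of Fourier–Motzkin elimination, developed for infinite systems by Basu et al. [1, Theorem 2.2], and it is also the one-dimensional step in the Hahn–Banach theorem. The resulting dual formulas are of a known kind too; see [6, 7] and, for approximation in asymmetric norms, Cobzaş [2]. Our contribution is to prove the dual formula first, by elimination, and to read the theorems of [10] off it. The only outside result needed in §§2–3 is the separation of a point from a closed convex set. The sequential proofs of error projection do without separation, but the theory requires it anyway for risk envelopes.

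We prove the lemma and the projection theorem in §2 and treat regression in §3. Optimality conditions follow in §4, and factor models in §5. Theorems 2.1–4.1 carry the numbers of their counterparts in [10].

**2. Measures of error, deviation, and risk.** Let $H$ be a real Hilbert space. Call $p:H\to[0,\infty]$ *closed sublinear* if it is positively homogeneous, subadditive, and lower semicontinuous, with $p(0)=0$. The supremum of any family of continuous linear functionals containing $0$ has these properties. Conversely, every closed sublinear $p$ satisfies

$$p(X)=\sup_{W\in\mathcal W}\langle W,X\rangle,\qquad \mathcal W=\{W\mid \langle W,Z\rangle\le p(Z)\text{ for all }Z\},\tag{2.1}$$

where $\mathcal W$ is closed and convex and contains $0$. Indeed, if $p(X)>t>0$, separating $X/t$ from $\{p\le1\}$ gives a $W$ with $\langle W,\cdot\rangle\le1$ on that set and $\langle W,X\rangle>t$. Homogeneity places $W$ in $\mathcal W$.

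For random variables we take $H=\mathcal L^2(\Omega)$ with $\langle W,X\rangle=E[WX]$. The axioms of [10] can then be stated as follows.

- A *measure of error* $\mathcal E$ is a closed sublinear functional that vanishes only at $0$ and is finite on constants. It is *nondegenerate* if $\mathcal E(X)\ge\delta|EX|$ for some $\delta>0$ and all $X$.
- A *measure of deviation* $\mathcal D$ is a closed sublinear functional that vanishes exactly on the constants. The averse *measure of risk* paired with it is $\mathcal R(X)=\mathcal D(X)-EX$.

The *projection* and the *statistic* of $\mathcal E$ are

$$\mathcal D(X)=\inf_{C\in\mathbb R}\mathcal E(X-C),\qquad \mathcal S(X)=\operatorname*{argmin}_{C\in\mathbb R}\mathcal E(X-C).$$

Throughout, a minimizer counts as a solution, or as a member of an argmin, only if the minimum is finite.

**Lemma 2.1 (Elimination).** *Let $\mathcal W\subset H$ be any convex set containing $0$, and put $p(X)=\sup_{W\in\mathcal W}\langle W,X\rangle$. If $p(U)>0$ and $p(-U)>0$, then for every $X$,*

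$$\min_{c\in\mathbb R}p(X-cU)=\sup\{\langle W,X\rangle\mid W\in\mathcal W,\ \langle W,U\rangle=0\}.$$

*When this value is finite, the minimizers form a nonempty, closed, bounded interval.*

*Proof.* Write $d$ for the right side. Each $W\in\mathcal W$ defines a line $c\mapsto b-ca$, with $a=\langle W,U\rangle$ and $b=\langle W,X\rangle$, and $p(X-cU)$ is the upper envelope of these lines. The lines with $a=0$ show that $p(X-cU)\ge d$ for all $c$, so we may assume $d<\infty$. Then $p(X-cU)\le d$ says exactly that

$$c\ge\frac{b-d}{a}\ \text{ for all lines with }a>0,\qquad c\le\frac{b'-d}{a'}\ \text{ for all lines with }a'<0.$$

Both kinds of line occur, because $p(\pm U)>0$. Take one of each, coming from $W$ and $W'$. The convex combination $(aW'-a'W)/(a-a')$ is orthogonal to $U$, so $ab'-a'b\le(a-a')d$. This rearranges to

$$\frac{b-d}{a}\le\frac{b'-d}{a'}.$$

Thus no lower bound on $c$ exceeds any upper bound. The minimizers fill the interval from the supremum of the former to the infimum of the latter. □

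From now on, $\mathcal W$ denotes the set in (2.1) for the functional under discussion, and for an error measure we put $\mathcal W_0=\{W\in\mathcal W\mid EW=0\}$.

**Theorem 2.1 (Error Projection).** *The projection of any error measure $\mathcal E$ is a deviation measure, given by*

$$\mathcal D(X)=\sup_{W\in\mathcal W_0}E[WX].\tag{2.2}$$

*It is finite exactly where $\mathcal E$ is finite, and there $\mathcal S(X)$ is a nonempty, closed, bounded interval. If $\mathcal E$ is nondegenerate with constant $\delta$, every $C\in\mathcal S(X)$ satisfies*

$$|C-EX|\le\delta^{-1}\mathcal D(X)\le\delta^{-1}\mathcal E(X).$$

*Proof.* Lemma 2.1 with $U=1$ gives (2.2), the interval property, and a constant $C$ with $\mathcal D(X)=\mathcal E(X-C)$. By (2.2), $\mathcal D$ is closed sublinear and vanishes on constants. The remaining claims are read from $\mathcal D(X)=\mathcal E(X-C)$. This value is positive for nonconstant $X$, it satisfies $\mathcal D(X)\le\mathcal E(X)\le\mathcal D(X)+\mathcal E(C)$, and under nondegeneracy it is at least $\delta|EX-C|$. □

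The argument also covers the convex errors of [6]. Suppose $\mathcal E\ge0$ is merely convex and lower semicontinuous, and vanishes exactly at $0$. It is then the supremum of its continuous affine minorants $\ell$, which form a convex family. Run the proof of the lemma with $a=\ell(1)-\ell(0)$ and $b=\ell(X)$. Both signs of $a$ occur, since $\ell(0)\le0<\mathcal E(\pm1)$. Hence the minimum is attained, and $\mathcal D$ is the supremum of the minorants with $a=0$. So $\mathcal D$ is convex and lower semicontinuous, and vanishes exactly on the constants.

Several variables can be eliminated one after another.

**Corollary 2.1 (Projection Along a Subspace).** *Let $p$ be closed sublinear on $H$ and vanish only at $0$, and let $V$ be a finite-dimensional subspace. Then*

$$p_V(X):=\min_{v\in V}p(X-v)=\sup_{W\in\mathcal W\cap V^\perp}\langle W,X\rangle,$$

*with the minimum attained. In particular, $p_V$ is closed sublinear and vanishes exactly on $V$.*

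*Proof.* For $V=\{0\}$ this is (2.1). If it holds for $V$, and $U\notin V$, then $p_V(\pm U)>0$ by attainment. Lemma 2.1, applied to $\mathcal W\cap V^\perp$, gives the statement for $V+\mathbb RU$. □

**Theorem 2.2 (Mixtures).** *Let $\mathcal E_1,\dots,\mathcal E_r$ be error measures with projections $\mathcal D_k$, risk measures $\mathcal R_k$, and statistics $\mathcal S_k$. Let $\lambda_k>0$ with $\sum_k\lambda_k=1$. Then*

$$\mathcal E(X)=\min\Big\{\sum_k\lambda_k\mathcal E_k(X-C_k)\ \Big|\ \sum_k\lambda_kC_k=0\Big\}$$

*is an error measure, nondegenerate if every $\mathcal E_k$ is. Its projection, risk measure, and statistic are $\sum_k\lambda_k\mathcal D_k$, $\sum_k\lambda_k\mathcal R_k$, and $\sum_k\lambda_k\mathcal S_k$.*

*Proof.* Apply Corollary 2.1 on $\mathcal L^2(\Omega)^r$ to $p(Z_1,\dots,Z_r)=\sum_k\lambda_k\mathcal E_k(Z_k)$, with $V$ the space of constant tuples satisfying $\sum_k\lambda_kC_k=0$. Then $\mathcal E(X)=p_V(X,\dots,X)$ is closed sublinear and vanishes only at $0$. Taking all $C_k=0$ shows that it is finite on constants. If the $\mathcal E_k$ are nondegenerate with a common $\delta$, each competing sum is at least $\delta\sum_k\lambda_k|EX-C_k|\ge\delta|EX|$.

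Shifting every $C_k$ by $C$ gives

$$\mathcal E(X-C)=\min\Big\{\sum_k\lambda_k\mathcal E_k(X-C_k)\ \Big|\ \sum_k\lambda_kC_k=C\Big\}\ \ge\ \sum_k\lambda_k\mathcal D_k(X).$$

If the right side is finite, equality holds exactly for $C$ in the nonempty set $\sum_k\lambda_k\mathcal S_k(X)$. If it is infinite, that set and $\mathcal S(X)$ are both empty. This identifies $\mathcal D$ and $\mathcal S$, and subtracting $EX$ identifies $\mathcal R$. □

**3. Linear regression.** Fix an error measure $\mathcal E$ and $Y,X_1,\dots,X_n\in\mathcal L^2(\Omega)$. For $c=(c_1,\dots,c_n)$, write

$$Z_0(c)=Y-\sum_{j=1}^nc_jX_j,\qquad Z(c_0,c)=Z_0(c)-c_0.$$

The regression problem is to minimize $\mathcal E(Z(c_0,c))$. Denote its infimum by $m$ and its solution set by $\mathcal C(Y)$, and let

$$\mathcal W_*=\{W\in\mathcal W_0\mid E[WX_j]=0\text{ for }j=1,\dots,n\}.$$

**Theorem 3.1 (Existence and Uniqueness).** *If $\mathcal E(Y)<\infty$, then $\mathcal C(Y)$ is nonempty, closed, and convex, and*

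$$m=\sup_{W\in\mathcal W_*}E[WY].\tag{3.1}$$

*The set $\mathcal C(Y)$ is bounded if and only if $1,X_1,\dots,X_n$ are linearly independent. In that case it is a single point, provided that $\mathcal E(X+X')<\mathcal E(X)+\mathcal E(X')$ whenever $X,X'$ are nonzero and are not positive multiples of each other.*

*Proof.* Put $X_0=1$. Corollary 2.1 for the span of $X_0,\dots,X_n$ gives existence and (3.1). The set $\mathcal C(Y)$ is a level set of a lower semicontinuous convex function, so it is closed and convex.

If the $X_j$ are dependent, $\mathcal C(Y)$ contains a line. If they are independent, let $V_j$ be the span of all but $X_j$. The $j$th coordinate of any solution minimizes $t\mapsto\mathcal E_{V_j}(Y-tX_j)$. Since $X_j\notin V_j$, Lemma 2.1 confines that coordinate to a bounded interval.

Under independence, two different solutions have residuals $Z\ne Z'$ with the same error $m$. Hence $m>0$, both residuals are nonzero, and neither is a positive multiple of the other. Strict subadditivity would give their midpoint an error below $m$, which is impossible. □

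With Theorem 2.1 in hand, the decomposition follows by minimizing in two stages, as in [10].

**Theorem 3.2 (Decomposition of Regression).** *Let $\mathcal E$ be any error measure, with projection $\mathcal D$ and statistic $\mathcal S$. The following are equivalent:*

(a) *$(\bar c_0,\bar c)\in\mathcal C(Y)$;*

(b) *$\bar c\in\operatorname{argmin}_c\mathcal D(Z_0(c))$ and $\bar c_0\in\mathcal S(Z_0(\bar c))$;*

(c) *$(\bar c_0,\bar c)$ minimizes $\mathcal D(Z(c_0,c))$ subject to $0\in\mathcal S(Z(c_0,c))$.*

*In particular, the optimal slopes depend on $\mathcal E$ only through $\mathcal D$.*

*Proof.* By the definition of $\mathcal D$, we have $m=\inf_c\mathcal D(Z_0(c))$. If $m=\infty$, none of the conditions can hold. Otherwise, consider

$$\mathcal E(Z(\bar c_0,\bar c))\ \ge\ \mathcal D(Z(\bar c_0,\bar c))=\mathcal D(Z_0(\bar c))\ \ge\ m.$$

Conditions (a) and (b) each say that both inequalities are equalities. The constraint in (c) is the same as $c_0\in\mathcal S(Z_0(c))$. By Theorem 2.1 it can be met for every $c$ with $\mathcal D(Z_0(c))<\infty$. The infimum in (c) is therefore $m$, and (c) is equivalent to (b). □

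**Example 3.1 (Risk-Acceptable Regression).** It is left open in [10, after Example 3.3] whether minimizing $\mathcal D(Z)$ subject to $\mathcal R(Z)=0$ is itself regression for some error measure. A variant of [10, Example 2.5] shows that it is. Put

$$\mathcal E^*(X)=\mathcal D(X)+|\mathcal R(X)|=\max\{EX,\ 2\mathcal D(X)-EX\}.$$

The second expression is closed sublinear and at least $|EX|$. The first vanishes only at $0$ and is finite on constants. So $\mathcal E^*$ is a nondegenerate error measure. Since $\mathcal E^*(X-C)=\mathcal D(X)+|\mathcal R(X)+C|$, it projects to $\mathcal D$, with statistic $-\mathcal R(X)$ wherever $\mathcal D$ is finite. Theorem 3.2(c) is then the problem in question.

**4. Characterization of regression coefficients.** The *risk envelope* of $\mathcal D$, in the sense of Rockafellar et al. [8], is the closed convex set $\mathcal Q$ for which $\mathcal D(X)=EX-\inf_{Q\in\mathcal Q}E[QX]$. The *risk identifiers* of $X$ are the elements of $\mathcal Q(X)=\operatorname{argmin}_{Q\in\mathcal Q}E[QX]$. A closed convex set is determined by its support function, so (2.2) gives $\mathcal Q=1-\mathcal W_0$. Thus, for $W\in\mathcal W_0$, we have $1-W\in\mathcal Q(X)$ exactly when $E[WX]=\mathcal D(X)$.

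**Theorem 4.1 (Optimality Through Risk Identifiers).** *Let $\mathcal E$ be an error measure that is finite on $\mathcal L^2(\Omega)$. Then $\bar c$ is a vector of optimal slopes if and only if some $\bar Q\in\mathcal Q(Z_0(\bar c))$ satisfies $E[\bar QX_j]=EX_j$ for $j=1,\dots,n$.*

*Proof.* For $W\in\mathcal W_*$ we have $E[WZ_0(\bar c)]=E[WY]$. With $\bar Q=1-W$, the stated condition therefore says that $\mathcal D(Z_0(\bar c))=E[WY]$ for some $W\in\mathcal W_*$. By (3.1), every $W\in\mathcal W_*$ satisfies

$$E[WY]\le m\le\mathcal D(Z_0(\bar c)),$$

and by Theorem 3.2, $\bar c$ is optimal exactly when the second inequality is an equality. So the condition is sufficient, and it is necessary if the supremum in (3.1) is attained.

Now $|E[WX]|\le\max\{\mathcal E(X),\mathcal E(-X)\}<\infty$ for all $W\in\mathcal W_*$ and all $X$. The uniform boundedness principle makes $\mathcal W_*$ bounded. Being also nonempty, closed, and convex, it is weakly compact, and the supremum is attained. □

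**5. Application to factor models.** For completeness we recover the estimates of [10, Theorems 5.1 and 5.2], by the same reasoning as there. Let returns $r_i$ be approximated by $\hat r_i=c_{i0}+\sum_jc_{ij}F_j$, and write $Z_i=r_i-\hat r_i$ and $Z_{i0}=Z_i+c_{i0}$. Assume that the deviation measure $\mathcal D$ is finite on the span of the $r_i$ and $F_j$, so that

$$\Delta_{\mathcal F}(x)=\mathcal F\Big(\sum_ix_ir_i\Big)-\mathcal F\Big(\sum_ix_i\hat r_i\Big)$$

is defined for $\mathcal F=\mathcal D$ and $\mathcal F=\mathcal R$. Let $\overline{\mathcal D}(X)=\max\{\mathcal D(X),\mathcal D(-X)\}$, which is again a deviation measure.

**Theorem 5.1 (Tuned Estimates).** *Under this assumption, the following hold for all weights $x_i\ge0$.*

(a) *$\Delta_{\mathcal D}(x)\le\sum_ix_i\mathcal D(Z_i)$. Regression with any error measure projecting to $\mathcal D$ minimizes each coefficient $\mathcal D(Z_i)$.*

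(b) *$|\Delta_{\mathcal D}(x)|\le\sum_ix_i\overline{\mathcal D}(Z_i)$. Regression with any error measure projecting to $\overline{\mathcal D}$ minimizes each coefficient.*

(c) *$\Delta_{\mathcal R}(x)\le\sum_ix_i\mathcal R(Z_i)$. The regression in (a), with intercepts reset to $-\mathcal R(Z_{i0})$, makes each coefficient zero.*

(d) *$|\Delta_{\mathcal R}(x)|\le\sum_ix_i\big(\overline{\mathcal D}(Z_i)+|EZ_i|\big)$. The regression in (b), with intercepts reset to $EZ_{i0}$, minimizes each coefficient.*

*Proof.* Sublinearity gives $-\sum_ix_i\mathcal F(-Z_i)\le\Delta_{\mathcal F}(x)\le\sum_ix_i\mathcal F(Z_i)$, and $\mathcal R(\pm Z)\le\overline{\mathcal D}(Z)+|EZ|$. These yield the four bounds. The regressions have solutions by Theorems 2.1 and 3.1, and they minimize the projected deviation by Theorem 3.2. Resetting an intercept leaves deviations unchanged, while making $\mathcal R(Z_i)=0$ in (c) and $EZ_i=0$ in (d). □

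The minus sign in (c) agrees with [10, Example 3.3]; it is missing from the statement of [10, Theorem 5.2].

## References

[1] Basu, A., K. Martin, C. T. Ryan. 2015. Projection: A unified approach to semi-infinite linear programs and duality in convex programming. *Math. Oper. Res.* **40** 146–170. arXiv:1304.3030.

[2] Cobzaş, S. 2013. *Functional Analysis in Asymmetric Normed Spaces*. Birkhäuser, Basel.

[3] Grechuk, B., A. Malandii, R. T. Rockafellar, S. Uryasev. 2026. The risk quadrangle in optimization: An overview with recent results and extensions. arXiv:2603.27370.

[4] Koenker, R., G. W. Bassett. 1978. Regression quantiles. *Econometrica* **46** 33–50.

[5] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

[6] Rockafellar, R. T., J. O. Royset. 2015. Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity. *SIAM J. Optim.* **25** 1179–1208.

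[7] Rockafellar, R. T., S. Uryasev. 2013. The fundamental risk quadrangle in risk management, optimization and statistical estimation. *Surveys Oper. Res. Management Sci.* **18** 33–53.

[8] Rockafellar, R. T., S. Uryasev, M. Zabarankin. 2006. Generalized deviations in risk analysis. *Finance Stochastics* **10** 51–74.

[9] Rockafellar, R. T., S. Uryasev, M. Zabarankin. 2006. Optimality conditions in portfolio analysis with general deviation measures. *Math. Programming, Ser. B* **108** 515–540.

[10] Rockafellar, R. T., S. Uryasev, M. Zabarankin. 2008. Risk tuning with generalized linear regression. *Math. Oper. Res.* **33** 712–729.
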